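\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\bM}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsf{Loop-SVD}}
\DeclareMathOperator{\diag}{diag}

\title{Learning Mixtures of Markov Chains from Near-Linearly Many 3-Trails,\\
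without a Co-Kernel Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $L$ Markov chains on $n$ states can be reconstructed from trails of
length 3 by the algorithms of Gupta, Kumar and Vassilvitskii~\cite{GKV16} and of
Spaeh and Tsourakakis~\cite{ST23}. Both guarantees need the exact trail
distribution, and both assume that the co-kernel of a certain shuffle matrix is as
small as possible. This assumption fails, whatever the starting probabilities, as
soon as the chains are walks on one graph with different preferences over its
states.

We show that the shuffle matrix lacks $n$ columns, which can be computed from the
same data. With these columns the assumption becomes a theorem. Take any chains
that have well-spread and well-separated rows, balanced stationary measures, and
degrees at least $\log n$ times a polynomial in $L$, the conditioning and the
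inverse spectral gap. If the starting probabilities are randomly perturbed, then the
co-kernel consists exactly of the connected components, and the next singular
value is bounded below in terms of the spectral gap. The transition matrices are
not perturbed, and they may be sparse, periodic or disconnected.

As a result, such mixtures can be learned to error $\eps$ in polynomial time from a
number of 3-trails proportional to $m\log n/\eps^2$, where $m\le n^2$ is the number
of possible transitions. The dependence on $m$ and $\eps$ is optimal up to the
logarithm. With no assumption at all on connectivity or mixing, the same algorithm
reaches an error that decays polynomially in the minimum degree.
\end{abstract}

\section{Introduction}

Users who browse a website or move through a city do not all follow the same rules,
and many of them are seen for only a few steps. Mixtures of Markov chains are the
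basic model for such data. A mixture consists of stochastic matrices
$M^1,\dots,M^L\in\R^{n\times n}$ and starting probabilities $s^\ell_i$ of total
mass one. It produces the \emph{3-trail} $i\to j\to k$ with probability
\[
 p(i,j,k)=\sum_{\ell=1}^L s^\ell_i\,M^\ell_{ij}\,M^\ell_{jk}.
\]
The label $\ell$ is hidden, and the task is to learn the mixture from sampled
trails.

Gupta, Kumar and Vassilvitskii~\cite{GKV16} recover the mixture from $p$ when the
co-kernel of their \emph{shuffle matrix} $\A$ has dimension $L$. Spaeh and
Tsourakakis~\cite{ST23} allow disconnected chains. They assume that the co-kernel
is spanned by the indicator vectors of the connected components, that every state
has a ``companion'', and that ratios of starting probabilities are distinct. They
also bound the smallest nonzero singular value of $\A$ from above. They leave open
a lower bound, a combinatorial description of the co-kernel, and recovery under
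weaker conditions.

These questions decide when the method can be trusted. The co-kernel assumption
is a global algebraic condition, and it fails in very simple models
(Section~\ref{sec:old}). Without a lower bound on the singular value there is also
no control of sampling noise. The figure $O(n^3\log n/\eps^2)$ given
in~\cite{ST23} is the cost of estimating $p$, and does not bound the error of the
recovered chains. Later work uses the method as a subroutine~\cite{ST24} and
comments on its large demand for data~\cite{MW24}. We know of no earlier
finite-sample guarantee for it.

Such guarantees do exist for long trails, which can be clustered one by one; see
Kausik et al.~\cite{KTT23} and Lee et al.~\cite{LJPY26}. These results need ergodic
chains and trails that outlast the mixing time. The identification results of
Kasahara and Shimotsu~\cite{KS09} and Higgins and Jochmans~\cite{HJ23} for short
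panels start from exact distributions and, as far as we know, use covariates or at
least three transitions. Huang et al.~\cite{HKKV18} learn a low-rank matrix of
probabilities from linearly many samples. Here one has $n$ such matrices, and the
difficulty is to make their factorizations agree. Our use of random perturbations
follows smoothed analysis of latent variable models~\cite{BCMV14}, except that we
perturb only the starting probabilities and none of the transition probabilities.

Our contributions are as follows. The parameter $K$ bounds $L$ and the conditioning
of the instance (Section~\ref{sec:defs}), $\lambda$ is the smallest spectral gap of
a connected component, and $m$ is the number of possible transitions.
\begin{itemize}
\item We add $n$ observable columns to $\A$. If the degrees are at least
$K^{O(1)}\lambda^{-2}\log n$, the co-kernel of the new matrix is spanned by the
components, and its smallest nonzero singular value lies between $\lambda$ and
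$\sqrt\lambda$, up to powers of $K$ (Theorem~\ref{thm:cok}). No such lower bound
holds for $\A$.
\item Under the same conditions we learn the mixture in polynomial time from
$K^{O(1)}m\log n/(\lambda\eps^2)$ trails, without knowing $L$
(Theorem~\ref{thm:main}). Already a single chain needs $\Omega(m/\eps^2)$ trails.
For arbitrary $\lambda$, the algorithm reaches error $\eps$ once the degrees are at
least $K^{O(1)}\eps^{-4}\log n$.
\item From the exact distribution we recover the mixture under weaker conditions
than those of~\cite{ST23}, with no need for companions (Theorem~\ref{thm:exact}).
For every tuple of chains as in the first item, these conditions hold for almost
all starting probabilities (Corollary~\ref{cor:ae}).
\end{itemize}

\paragraph{Outline} Section~\ref{sec:prelim} reviews the shuffle matrix and
introduces the new columns and our hypotheses. Section~\ref{sec:method} gives the
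algorithm and its analysis. Section~\ref{sec:param} treats the number of chains,
components and samples, and Section~\ref{sec:concl} lists what remains open.

\section{Theoretical preliminaries}\label{sec:prelim}

\paragraph{Notation} We are given an undirected graph $G$ on $[n]$, loops allowed,
such that $i\sim j$ whenever some $M^\ell_{ij}$ is positive. It may be the complete
graph with loops. State $j$ has $d_j$ neighbors, $\dmin=\min_jd_j$, and
$m=\sum_jd_j$. We write
\[
 s^\ell_j=\mu_j\,z^\ell_j,\qquad \mu_j=\sum_\ell s^\ell_j>0 .
\]
Thus $\mu$ is the observable law of the first state, and the probability vector
$z_j\in\R^L$ is the \emph{posterior} of the label given a start at $j$.

We use $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_\op$ for the
operator norm, $\sigma_k$ for the $k$-th largest singular value, and $\dagger$ for
the pseudoinverse. A \emph{field} $u=(u_j)_{j\in[n]}$ assigns a vector or matrix to
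each state. Its norm is given by
\[
 \|u\|^2=\frac1m\sum_jd_j|u_j|^2 .
\]
If each $u_j$ has $L$ rows, then $u^\ell_j$ is row $\ell$, and $z\cdot u$ and
$z\circ u$ are the fields $(z_j^\top u_j)_j$ and $(\diag(z_j)u_j)_j$. The
\emph{volume} of a set $S$ of states is $\frac1m\sum_{j\in S}d_j$.
Table~\ref{tab} defines the basic matrices.

\begin{table}[t]
\centering\small
\caption{Symbols}\label{tab}
\begin{tabular}{lll}
\toprule
Symbol & Size & Definition\\
\midrule
$c_{ij}$ & $L$ & $c^\ell_{ij}=d_iM^\ell_{ij}$\\
$x_{ij}$ & $L$ & $x^\ell_{ij}=z^\ell_ic^\ell_{ij}$\\
$P_j$ & $L\times n$ & column $i$ is $x_{ij}$\\
$Q_j$ & $L\times n$ & column $k$ is $c_{jk}$\\
$O_j$ & $n\times n$ & $O_j(i,k)=d_i\,p(i,j,k)/\mu_i$\\
$F$ & $n\times n$ & $F(i,j)=\sum_kO_j(i,k)=\one^\top x_{ij}=z_i^\top c_{ij}$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $K\ge\max\{2,L\}$. We write $a\lesssim b$ if $a\le K^cb$ for an absolute
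constant $c$, and $O_K(b)$ for a term of norm $\lesssim b$. A hypothesis $a\ll b$
means $a\le K^{-c}b$ for a sufficiently large absolute constant $c$.

We use the matrix Bernstein inequality~\cite[Theorem~1.6]{Tro12}. Let $X_k$ be
independent centered $n_1\times n_2$ matrices with $|X_k|_\op\le b$, and suppose that
$\sum_k\Ex X_kX_k^\top$ and $\sum_k\Ex X_k^\top X_k$ have operator norm at most
$\sigma^2$. Then
$\Pr[|\sum_kX_k|_\op\ge\tau]\le(n_1+n_2)\exp\big(-\frac{\tau^2/2}{\sigma^2+b\tau/3}\big)$.
So if $n_1,n_2\lesssim n$, then with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:bern}
 \Big|\sum_kX_k\Big|_\op\lesssim\sigma\sqrt{\log n}+b\log n .
\end{equation}

\subsection{The GKV and ST papers~\cite{GKV16,ST23}}\label{sec:old}

\paragraph{The shuffle matrix $\A$} Both papers start from the factorization
\begin{equation}\label{eq:fact}
 O_j=P_j^\top Q_j/d_j .
\end{equation}
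If the factors have rank $L$, an SVD of $O_j$ gives them up to a change of basis at
$j$. The bases at different states are tied together by the equations
\begin{equation}\label{eq:shuffle}
 x_{ij}^\top u_j=c_{ij}^\top v_i\qquad(i,j\in[n])
\end{equation}
in unknowns $u_j,v_j\in\R^L$. For positive starting probabilities, their
coefficient matrix is the shuffle matrix $\A$, up to a rescaling of rows and
columns. The solutions form its co-kernel.

Let $r$ be the total number of weakly connected components of the $L$ chains. If
component $q\in[r]$ belongs to chain $\ell$, its indicator field $\xi_q$ equals the
unit vector $\be_\ell$ on the states of the component and zero elsewhere. The
\emph{indicator vectors} $(\xi_q,z\circ\xi_q)$ solve~\eqref{eq:shuffle}. The earlier
algorithms assume that they span all solutions.

\paragraph{Restrictions} Let $G$ be connected and not bipartite. Suppose that users
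of type $\ell$ value state $j$ at $f^\ell_j\in[1,2]$, where $f^1,\dots,f^L$ are
linearly independent, and pick a neighbor in proportion to its value:
\begin{equation}\label{eq:pref}
 M^\ell_{ij}=f^\ell_j/Z^\ell_i\quad(j\sim i),\qquad Z^\ell_i=\sum_{k\sim i}f^\ell_k .
\end{equation}
For every pair $\ell,\ell'$, the fields
$u_j=(f^{\ell'}_j/f^\ell_j)\,\be_\ell$ and
$v_i=z^\ell_i(Z^{\ell'}_i/Z^\ell_i)\,\be_{\ell'}$ solve~\eqref{eq:shuffle}, since for
$i\sim j$ both sides equal $d_iz^\ell_if^{\ell'}_j/Z^\ell_i$. So the co-kernel has
dimension at least $L^2$, while $r=L$. For $L\ge2$ neither earlier theorem applies,
whatever the graph and the starting probabilities.

\subsection{New Definitions and Comparison to~\cite{GKV16,ST23}}\label{sec:defs}

\paragraph{The augmented shuffle matrix $\B$} Imagine that a user waits at the
starting state for one step before moving. This turns the first transition into the
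second transition of a 3-trail that begins with a virtual loop. Waiting has the
same probability in every chain, so the shuffle equation for this loop reads
\begin{equation}\label{eq:loop}
 z_j^\top u_j=\one^\top v_j\qquad(j\in[n]).
\end{equation}
The indicator vectors satisfy these equations too. Define the seminorm $\En$ by
\[
 \En(u,v)^2=\frac1m\sum_{i,j}\big|x_{ij}^\top u_j-c_{ij}^\top v_i\big|^2
 +\frac1m\sum_jd_j\big|z_j^\top u_j-\one^\top v_j\big|^2 .
\]
The matrix $\B\in\R^{2Ln\times(n^2+n)}$ has one column for each equation
in~\eqref{eq:shuffle} and~\eqref{eq:loop}. It is scaled so that
$|y^\top\B|=\En(u,v)$ for the vector $y=\big(\sqrt{d_j/m}\,(u_j,v_j)\big)_j$, which we
identify with $(u,v)$.

\paragraph{Hypotheses} We call the chains \emph{$K$-tame} if the following hold.
\begin{enumerate}
\item[(T1)] \emph{Spread.} $M^\ell_{jk}\le K/d_j$ for all $\ell,j,k$.
\item[(T2)] \emph{Balance.} Each $M^\ell$ has a stationary measure $\pi^\ell$ with
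$d_j\le\pi^\ell_j\le Kd_j$ for all $j$.
\item[(T3)] \emph{Separation.} For each $j$, the $L\times n$ matrix
$(M^\ell_{jk})_{\ell,k}$ has $\sigma_L\ge1/(K\sqrt{d_j})$.
\end{enumerate}
Condition (T2) holds for random walks on undirected weighted graphs with weighted
degrees comparable to $d_j$, and for doubly stochastic chains if $G$ is regular.
Condition (T3) quantifies the rank condition that the earlier algorithms also need.
The chains may have different supports and may be irreversible, periodic or
disconnected. The walks~\eqref{eq:pref} satisfy (T1) and (T2) with $K=4$. They
satisfy (T3) if the vectors $f^\ell$ are well conditioned on each neighborhood.

We call the posteriors \emph{$K$-random} if $z_1,\dots,z_n$ are drawn independently,
after the chains are fixed, and $\Ex z_jz_j^\top\succeq I/K$ for all $j$. Uniformly
random starting probabilities qualify with $K=L(L+1)$. So does a perturbation of
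arbitrary posteriors in which each $z_j$ moves a fraction $\nu$ of its mass to a
uniformly random label, with $K=3L^2/\nu^2$.

Some condition on the posteriors is necessary. Suppose that $L\ge3$, that
$z_j=\one/L$ for all $j$, and that the chains have a common support. For any
orthogonal $R$ near $I$ with $R\one=\one$, the matrices
$\sum_{\ell'}R_{\ell\ell'}M^{\ell'}$ are stochastic and give the same $p$.

\paragraph{The lifted chain} Let $\bM$ be the chain on $[n]\times[L]$ that moves from
$(i,\ell)$ to $(j,\ell)$ with probability $M^\ell_{ij}$. It acts on fields, and we put
$\Delta=I-\bM$. The \emph{gap} is
\[
 \lambda=\min\big\{\|\Delta u\|:\ \|u\|=1,\ u\perp\xi_1,\dots,\xi_r\big\},
\]
where orthogonality refers to $\|\cdot\|$. For tame reversible chains, this is the
smallest spectral gap of a component, up to powers of $K$. In general it corresponds
to the singular value gap of Chatterjee~\cite{Cha23}. Neither disconnection nor
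periodicity forces $\lambda$ to be small.

Two components with the same states can be exchanged between their chains without
changing the law of trails of any length. We therefore estimate the lifted chain,
up to renaming the $L$ copies of each state. For a stochastic matrix $\hat\bM$ on
$[n]\times[L]$ and probability vectors $\hat z_j$, let
\begin{equation}\label{eq:err}
 \err=\min\ \frac1m\sum_jd_j\Big(\TV(\hat z_j,z_j)
 +\sum_\ell\TV\big(\hat\bM_{(j,\ell),\cdot}\,,\bM_{(j,\ell),\cdot}\big)\Big).
\end{equation}
The minimum is over one permutation of $[L]$ per state, applied to $\hat z$ and to
both indices of $\hat\bM$. The estimate must thus get right the rows and also how
they are joined across states.

Small error gives accurate predictions of long trails. If $\mu_j\le Kd_j/m$, then by
(T2) the lifted chain is at $(j,\ell)$ with probability at most
$K\pi^\ell_j/m\le K^2d_j/m$ at every time. A step-by-step coupling shows that the true
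and estimated trails of length $T$, both started from $\mu$, are within total
variation distance $K^2T\cdot\err$.

\paragraph{What is new} The factorization~\eqref{eq:fact} and the
equations~\eqref{eq:shuffle} are due to~\cite{GKV16}, and the role of components is
due to~\cite{ST23}. Shorter marginals are a familiar source of extra
equations~\cite{KS09}. The new points are that~\eqref{eq:loop} forces solutions to be
nearly harmonic in each chain separately, and that products of approximate solutions
can be found by linear regression. The second point lets us recover the chains
without first finding their components.

\section{Proposed method \alg}\label{sec:method}

To see why the new columns help, sum~\eqref{eq:shuffle} over $j$ and
use~\eqref{eq:loop}. This gives
\[
 z_i^\top(\Delta u)_i=0\qquad\text{for every state }i .
\]
If $\Delta u$ did not depend on the random vectors $z_i$, we would expect this to
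force $\Delta u=0$, which makes $u$ constant on components. Of course $u$ does depend
on them. But~\eqref{eq:shuffle} expresses $u_i$ as an average over the many
neighbors of $i$. We show that such averages cannot follow all the $z_i$ at once.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized polynomial-time algorithm with
the following property. Let the chains be $K$-tame, let the posteriors be
$K$-random, and let $0<\eps<1$. The algorithm receives $G$, $K$, and $td_j$
independent 3-trails started at $j$, for each state $j$. Suppose that
\begin{enumerate}
\item[(a)] $\dmin\ge K^C\lambda^{-2}\log n$ and $t\ge K^C\lambda^{-1}\eps^{-2}\log n$, or
\item[(b)] $\dmin\ge K^C\eps^{-4}\log n$ and $t\ge K^C\eps^{-4}\log n$.
\end{enumerate}
Then with probability at least $1-1/n$ it finds $L$ and returns an estimate with
$\err\le\eps$.
\end{theorem}

The total number of trails is $tm$. Suppose that trails are instead drawn from $p$,
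and that $\mu_j\ge d_j/(Km)$ for all $j$. By a Chernoff bound, $2Ktm$ draws contain
the required trails with probability at least $1-1/n$, and we discard the rest.

We put
\[
 \eta=\sqrt{\log n/\dmin},\qquad\delta=\sqrt{\log n/t}.
\]
We will see that $\lambda\lesssim1$, so $\eta\ll1$ and $\delta\ll1$ in both cases. The
constant $C$ is chosen last. Algorithm~\ref{alg} gives the pseudocode, and the proof
has five steps.
\begin{enumerate}
\item \emph{Co-Kernel}: fields with small $\En$ are nearly harmonic.
\item \emph{Local Factorizations}: the samples give $\En$ up to error $\delta$, in an
unknown basis $Y_j$ at each state. For exact data, these two steps already lead to
exact recovery.
\item \emph{Component Structure}: a semidefinite program finds slowly varying
fields that span $\R^L$ at every state. A regression finds their products.
\item \emph{Eigendecomposition}: the products reveal $Y_j$ at most states.
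\item \emph{Merging}: the same fields tell which copies of adjacent states belong
together.
\end{enumerate}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\alg}\label{alg}
\KwData{$G$, $K$, and $td_j$ trails from each state $j$}
\KwResult{Lifted chain $\hat\bM$ and posteriors $\hat z$}
Form the empirical matrices $\hat O_j$ and read $L$ from their singular values\;
Compute $P'_j,Q'_j,a_j,b_j,g_j$ by~\eqref{eq:defs}\;
Solve the semidefinite program~\eqref{eq:sdp} for $A,B$\;
Solve the least squares problem~\eqref{eq:ls} for $\tilde A,\tilde B$\;
\For{$j\in[n]$}{
 Obtain $\hat Y_j$ from an eigendecomposition (Section~\ref{sec:eig})\;
 Read the rows at $j$ from $\hat Y_j^{-1}Q'_j/d_j$ and the posterior from
 $\hat Y_j^\top b_j$\;
 $\hat U_j\gets\hat Y_j^{-1}A_j$\;
}
For $i\sim j$, join each copy of $i$ to the copy of $j$ with the nearest row of
$\hat U$\;
\end{algorithm}

\subsection{Co-Kernel}

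Define the Dirichlet seminorm $\D$ by
\[
 \D(u)^2=\frac1m\sum_{\ell,i,j}c^\ell_{ij}\,|u^\ell_i-u^\ell_j|^2 .
\]

\begin{theorem}\label{thm:cok}
Let the chains be $K$-tame, let the posteriors be $K$-random, and let $\eta\ll1$.
With probability $1-O(n^{-2})$ we have $\sigma_L(P_j)\gtrsim\sqrt{d_j}$ for all $j$, and
all fields $u,v$ satisfy
\begin{align}
 \|\Delta u\|&\lesssim\En(u,v)+\eta\|u\|,\label{eq:harm}\\
 \|u\|+\|v\|&\lesssim\En(u,v)+\|z\cdot u\|.\label{eq:coer}
\end{align}
If also $\eta\ll\lambda$, then on the same event the co-kernel of $\B$ is spanned by
the $r$ indicator vectors, and
\begin{equation}\label{eq:gap}
 \lambda\lesssim\sigma_{2Ln-r}(\B)\lesssim\sqrt\lambda,\qquad
 \D(u)\lesssim\En(u,v)/\sqrt\lambda .
\end{equation}
\end{theorem}

We prove the inequalities of this subsection for vector fields. They extend to matrix
fields by summing squares over columns. By (T1) and (T3),
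\begin{equation}\label{eq:basic}
 0\le x^\ell_{ij}\le c^\ell_{ij}\le K,\qquad
 |P_j|,|Q_j|\lesssim\sqrt{d_j},\qquad\sigma_L(Q_j)\ge\sqrt{d_j}/K .
\end{equation}
We need two lemmas. The first uses no randomness.

\begin{lemma}\label{lem:det}
For tame chains and all fields $u,v$:
\begin{enumerate}
\item[(i)] $\|z\cdot\Delta u\|\lesssim\En(u,v)$;
\item[(ii)] $\D(u)^2\lesssim\|u\|\,\|\Delta u\|$;
\item[(iii)] $\En(u,z\circ u)\lesssim\D(u)$;
\item[(iv)] $\|v-z\circ u\|\lesssim\En(u,v)+\D(u)$ and $\|v\|\lesssim\En(u,v)+\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho_{ij}=x_{ij}^\top u_j-c_{ij}^\top v_i$. Since $\sum_jc_{ij}=d_i\one$,
\[
 z_i^\top(\Delta u)_i=\big(z_i^\top u_i-\one^\top v_i\big)-\frac1{d_i}\sum_{j\sim i}\rho_{ij}.
\]
Now use $d_i\big(\frac1{d_i}\sum_{j\sim i}\rho_{ij}\big)^2\le\sum_j\rho_{ij}^2$.

(ii) By (T2) we have $c^\ell_{ij}\le\pi^\ell_iM^\ell_{ij}$. Stationarity gives
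\[
 \sum_{i,j}\pi^\ell_iM^\ell_{ij}(u^\ell_i-u^\ell_j)^2=2\sum_i\pi^\ell_i\,u^\ell_i\,(\Delta u)^\ell_i .
\]
Sum over $\ell$, and use $\pi^\ell_i\le Kd_i$ and Cauchy--Schwarz.

(iii) For $v=z\circ u$, equation~\eqref{eq:loop} holds and
$\rho_{ij}=x_{ij}^\top(u_j-u_i)$. By~\eqref{eq:basic},
$\rho_{ij}^2\le LK\sum_\ell c^\ell_{ij}(u^\ell_i-u^\ell_j)^2$.

(iv) The bound on $\sigma_L(Q_i)$ gives $\|v'\|\le K\En(0,v')$ for every $v'$. Take
$v'=v-z\circ u$, and use the triangle inequality for $\En$ together with (iii). The
second claim follows because $\D(u)\lesssim\|u\|$ by~\eqref{eq:basic}.
\end{proof}

An \emph{averaging operator} is a linear map $\T$ of the form
\[
 (\T w)_j=\sum_{i\sim j}T_{ji}w_i\in\R^L,\qquad|T_{ji}|\lesssim1/d_j,
\]
where the $w_i$ have dimension $\lesssim1$ and the matrices $T_{ji}$ are not random.
By Cauchy--Schwarz,
\begin{equation}\label{eq:flat}
 \frac{d_j}m|(\T w)_j|^2\lesssim\frac1m\sum_{i\sim j}|w_i|^2\le\frac{\|w\|^2}{\dmin}.
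\end{equation}
Summing the first inequality over $j$ gives $\|\T w\|\lesssim\|w\|$. By (T1), $\bM$ is
an averaging operator, so $\lambda\lesssim1$.

The next lemma says that one random linear measurement per state controls the output
of an averaging operator, even if the input is chosen after the measurements. Its
proof is a regularized form of the leverage score argument for spectral
sparsification~\cite{SS11}.

\begin{lemma}\label{lem:avg}
Let $\T$ be an averaging operator and let the posteriors be $K$-random. With
probability at least $1-n^{-3}$, all $w$ satisfy
$\|\T w\|\lesssim\|z\cdot\T w\|+\eta\|w\|$.
\end{lemma}

\begin{proof}
Use coordinates for $w$ that are orthonormal for $\|\cdot\|$. Let $T_j$ be the matrix
of $w\mapsto\sqrt{d_j/m}\,(\T w)_j$. By~\eqref{eq:flat}, $|T_j|_\op^2\lesssim1/\dmin$.
For $\tau>0$ put
\[
 H=\tau I+\sum_jT_j^\top T_j,\qquad X_j=H^{-1/2}T_j^\top z_jz_j^\top T_jH^{-1/2}.
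\]
The $X_j$ are independent and positive semidefinite. Since $|z_j|\le1$, we have
$\sum_jX_j\preceq I$ and $|X_j|_\op\le b$ for a fixed number $b\lesssim1/(\tau\dmin)$.
Hence $\sum_j\Ex X_j^2\preceq bI$. By~\eqref{eq:bern},
\[
 \Big|\sum_j(X_j-\Ex X_j)\Big|_\op\lesssim\frac\eta{\sqrt\tau}+\frac{\eta^2}\tau .
\]
Take $\tau=K^c\eta^2$, with $c$ so large that the left side is at most $1/(2K)$. Using
$\Ex z_jz_j^\top\succeq I/K$, we get for all $w$
\[
 \|z\cdot\T w\|^2=\sum_j(z_j^\top T_jw)^2
 \ge\frac1K\|\T w\|^2-\frac1{2K}w^\top Hw
 =\frac1{2K}\big(\|\T w\|^2-\tau\|w\|^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cok}]
\emph{The matrices $P_j$.} By (T2),
$\sum_ic^\ell_{ij}\ge\frac1K\sum_i\pi^\ell_iM^\ell_{ij}\ge d_j/K$. The sum has at most
$d_j$ nonzero terms, so $\sum_i(c^\ell_{ij})^2\ge d_j/K^2$. Therefore
\[
 \Gamma_j:=\Ex P_jP_j^\top=\sum_i\diag(c_{ij})\,\Ex[z_iz_i^\top]\,\diag(c_{ij})
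 \succeq\frac{d_j}{K^3}I .
\]
The matrix $P_jP_j^\top=\sum_{i\sim j}x_{ij}x_{ij}^\top$ is a sum of $d_j$ independent
terms of norm $\lesssim1$. By~\eqref{eq:bern}, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:gram}
 |P_jP_j^\top-\Gamma_j|_\op\lesssim\eta\,d_j\qquad\text{for all }j .
\end{equation}
As $\eta\ll1$, this gives $\sigma_L(P_j)\gtrsim\sqrt{d_j}$.

\emph{Writing $u$ as an average.} For fields of $L\times L$ matrices $w_i$, define
\[
 (\T w)_j=\Gamma_j^{-1}\sum_{i\sim j}\diag(c_{ij})\,w_i\,c_{ij},\qquad
 \T'(w,u)=\T w-\bM u .
\]
Both are averaging operators, because they depend on the law of $z$ and not on its
value. From now on we assume~\eqref{eq:gram} and the conclusion of
Lemma~\ref{lem:avg} for $\T$ and $\T'$.

Let $u,v$ be arbitrary. Write $\En=\En(u,v)$ and
$\rho_{ij}=x_{ij}^\top u_j-c_{ij}^\top v_i$. We move the randomness into the input by
setting $w_i=z_iv_i^\top$. Then $\|w\|\le\|v\|\lesssim\En+\|u\|$ by
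Lemma~\ref{lem:det}(iv). Since $x_{ij}\,c_{ij}^\top v_i=\diag(c_{ij})w_ic_{ij}$,
\[
 P_jP_j^\top u_j=\sum_ix_{ij}\big(c_{ij}^\top v_i+\rho_{ij}\big)
 =\Gamma_j(\T w)_j+P_j\rho_{\cdot j}.
\]
So the field $e=u-\T w$ is given by
$e_j=\Gamma_j^{-1}\big(P_j\rho_{\cdot j}+(\Gamma_j-P_jP_j^\top)u_j\big)$. It follows
that $|e_j|\lesssim|\rho_{\cdot j}|/\sqrt{d_j}+\eta|u_j|$, and hence
\[
 \|e\|\lesssim\En+\eta\|u\| .
\]

\emph{The two inequalities.} We have $\Delta u=\T'(w,u)+e$ and $u=\T w+e$. Applying
Lemma~\ref{lem:avg} to each, and using $\|z\cdot e\|\le\|e\|$, we get
\[
 \|\Delta u\|\lesssim\|z\cdot\Delta u\|+\En+\eta\|u\|,\qquad
 \|u\|\lesssim\|z\cdot u\|+\En+\eta\|u\| .
\]
The first bound and Lemma~\ref{lem:det}(i) give~\eqref{eq:harm}. In the second we
absorb $\eta\|u\|$ into the left side. Lemma~\ref{lem:det}(iv) then
gives~\eqref{eq:coer}.

\emph{The case $\eta\ll\lambda$.} Write $u=h+u'$, with $h$ in the span of the $\xi_q$
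and $u'$ orthogonal to it. Put $v'=v-z\circ h$. Then $\En(u',v')=\En$ and
$\D(u')=\D(u)$. By~\eqref{eq:harm},
\[
 \|\Delta u'\|\lesssim\En+\eta\|u'\|\le\En+(\eta/\lambda)\|\Delta u'\| .
\]
Hence $\|\Delta u'\|\lesssim\En$. The definition of $\lambda$ and
Lemma~\ref{lem:det}(iv) give
\begin{equation}\label{eq:near}
 \|u'\|+\|v'\|\lesssim\En/\lambda .
\end{equation}
This identifies the co-kernel and proves $\sigma_{2Ln-r}(\B)\gtrsim\lambda$.
Lemma~\ref{lem:det}(ii), applied to $u'$, gives $\D(u)^2\lesssim\En^2/\lambda$.

Finally, let $u$ attain the minimum that defines $\lambda$. The vector $(u,z\circ u)$
has distance at least $1$ from the co-kernel. By Lemma~\ref{lem:det}(ii) and (iii),
$\En(u,z\circ u)\lesssim\sqrt\lambda$. This is the upper bound in~\eqref{eq:gap}.
\end{proof}

\subsection{Local Factorizations}\label{sec:local}

For the proof of Theorem~\ref{thm:main} we now fix posteriors for which the conclusions
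of Theorem~\ref{thm:cok} hold. Let $\hat O_j(i,k)$ be the number of observed trails
$(i,j,k)$ divided by $t$, and let $\hat F(i,j)=\sum_k\hat O_j(i,k)$. These are unbiased
estimates of $O_j$ and $F$. We treat the column $F_{\cdot j}$ and the row $F_{j\cdot}$
as vectors in $\R^n$.

\begin{lemma}\label{lem:noise}
With probability $1-O(n^{-2})$, for all $j$,
\[
 |\hat O_j-O_j|_\op\lesssim\delta,\qquad
 |\hat F_{\cdot j}-F_{\cdot j}|+|\hat F_{j\cdot}-F_{j\cdot}|\lesssim\delta\sqrt{d_j}.
\]
On this event, $\sigma_L(\hat O_j)\gtrsim1$ and $\sigma_{L+1}(\hat O_j)\lesssim\delta$.
\end{lemma}

\begin{proof}
Each trail adds to $\hat O_j$ either zero or a matrix with a single entry $1/t$. The
two sums of second moments are diagonal matrices, whose entries are the row sums and
the column sums of $O_j$ divided by $t$. By~\eqref{eq:fact} and~\eqref{eq:basic},
$O_j$ is supported on a $d_j\times d_j$ block and has entries $\lesssim1/d_j$. So after
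centering, \eqref{eq:bern} applies with $\sigma^2\lesssim1/t$ and $b=2/t$. This proves
the first bound.

Multiplying $\hat O_j-O_j$ by the indicator vector of the neighbors of $j$ gives the
bound for $F_{\cdot j}$. The vector $\hat F_{j\cdot}$ is a sum of $td_j$ independent
vectors of length $1/t$, so~\eqref{eq:bern} applies to it with $\sigma^2=d_j/t$.

Finally, $O_j$ has rank $L$, and
$\sigma_L(O_j)\ge\sigma_L(P_j)\sigma_L(Q_j)/d_j\gtrsim1$, as
in~\cite[Theorem~2]{ST23}. Weyl's inequality gives the last claim.
\end{proof}

We can thus find $L$ by counting the singular values of $\hat O_1$ above $K^{-c_0}$,
for a large absolute constant $c_0$. Let $\Theta_j\in\R^{n\times L}$ contain the top
$L$ left singular vectors of $\hat O_j$. The algorithm computes
\begin{equation}\label{eq:defs}
\begin{gathered}
 P'_j=\sqrt{d_j}\,\Theta_j^\top,\qquad Q'_j=\sqrt{d_j}\,\Theta_j^\top\hat O_j,\\
 a_j=P'_j\hat F_{\cdot j}/d_j,\qquad
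 b_j=\big((Q'_j)^\top\big)^\dagger\hat F_{j\cdot},\qquad g_j=P'_j\one/d_j .
\end{gathered}
\end{equation}
The unknown change of basis is $Y_j=\Theta_j^\top P_j^\top/\sqrt{d_j}\in\R^{L\times L}$.

\begin{lemma}\label{lem:frames}
On the event of Lemma~\ref{lem:noise}, we have $|Y_j|,|Y_j^{-1}|\lesssim1$ and
\begin{align*}
 Y_j^\top P'_j&=P_j+O_K(\delta\sqrt{d_j}),& Y_j^{-1}a_j&=\one+O_K(\delta),\\
 Y_j^{-1}Q'_j&=Q_j+O_K(\delta\sqrt{d_j}),& Y_j^\top b_j&=z_j+O_K(\delta).
\end{align*}
Moreover, $1\lesssim(Y_j^\top g_j)_\ell\lesssim1$ for all $\ell$.
\end{lemma}

\begin{proof}
We drop the index $j$ from the matrices. By~\eqref{eq:basic}, $|Y|\lesssim1$.
By~\eqref{eq:fact}, $Q'=YQ+O_K(\delta\sqrt d)$. Since
$\sigma_L(Q')=\sqrt d\,\sigma_L(\hat O)\gtrsim\sqrt d$ and $|Q|\lesssim\sqrt d$, we get
$\sigma_L(Y)\gtrsim1$. This proves the claims on $Y$ and $Q'$.

Next, $|(I-\Theta\Theta^\top)O|_\op\le\sigma_{L+1}(\hat O)+|\hat O-O|_\op\lesssim\delta$,
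and $P^\top=d\,OQ^\dagger$. Hence $Y^\top P'=P\Theta\Theta^\top=P+O_K(\delta\sqrt d)$.

The claim on $a_j$ follows from $F_{\cdot j}=P^\top\one$. The claim on $b_j$ follows
from $F_{j\cdot}=Q^\top z_j=(Q')^\top Y^{-\top}z_j+O_K(\delta\sqrt d)$.

Both $P$ and $P'$ vanish outside the $d$ columns indexed by neighbors of $j$. So
$Y^\top g_j=P\one/d+O_K(\delta)$. Entry $\ell$ of $P\one/d$ is at most $K$, and it is at
least $\sum_i(x^\ell_{ij})^2/(Kd)\ge\sigma_L(P)^2/(Kd)\gtrsim1$.
\end{proof}

The observable version of $\En$ is given by
\[
 \En'(\alpha,\beta)^2=\frac1m\sum_{i,j}
 \big|P'_j(\cdot,i)^\top\alpha_j-Q'_i(\cdot,j)^\top\beta_i\big|^2
 +\frac1m\sum_jd_j\big|b_j^\top\alpha_j-a_j^\top\beta_j\big|^2 .
\]
Let $\B'$ be its matrix, and write $b\cdot\alpha=(b_j^\top\alpha_j)_j$. Under the
substitution $\alpha_j=Y_ju_j$, $\beta_j=Y_j^{-\top}v_j$, Lemma~\ref{lem:frames} and
the triangle inequality give
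\begin{equation}\label{eq:transfer}
 |\En'(\alpha,\beta)-\En(u,v)|+\|b\cdot\alpha-z\cdot u\|\lesssim\delta\,(\|u\|+\|v\|).
\end{equation}
No power of $n$ is lost here, which is why near-linearly many trails suffice.

\subsection{Exact Reconstruction}

Before we continue with noisy data, we treat the case in which $p$ is known. For a
component $q$, let $z^{(q)}\in\R^n$ be the vector $z\cdot\xi_q$. The next theorem needs
neither tameness nor randomness.

\begin{theorem}\label{thm:exact}
Suppose that every $O_j$ has rank $L$, that the co-kernel of $\B$ is spanned by the
indicator vectors, and that $z^{(1)},\dots,z^{(r)}$ are nonzero and pairwise
non-proportional. Then a randomized polynomial-time algorithm recovers from $p$,
almost surely, all components with their transition and starting probabilities.
\end{theorem}

\begin{proof}
Compute~\eqref{eq:defs} from the exact $O_j$ and $F$. The rank assumption makes $Y_j$
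invertible, and the four identities of Lemma~\ref{lem:frames} hold without error
terms. Let $\Xi_j$ be the $L\times r$ matrix with columns $(\xi_q)_j$. A basis of the
solutions of $\En'=0$ has the form
\[
 A_j=Y_j\Xi_jR,\qquad B_j=Y_j^{-\top}\diag(z_j)\Xi_jR
\]
for some invertible $R\in\R^{r\times r}$. Hence
$A_j^\top B_j=R^\top\diag\big(z^{(1)}_j,\dots,z^{(r)}_j\big)R$.

We diagonalize these matrices simultaneously, as in Jennrich's
algorithm~\cite{LRA93}. For a Gaussian vector $\omega\in\R^n$,
\[
 \Big(\sum_jA_j^\top B_j\Big)^{-1}\sum_j\omega_jA_j^\top B_j
 =R^{-1}\diag\Big(\frac{\omega^\top z^{(q)}}{\one^\top z^{(q)}}\Big)_{q\in[r]}R .
\]
The eigenvalues are almost surely distinct. So the eigenvectors $y_1,\dots,y_r$ are
the columns of $R^{-1}$, up to order and scale. The linear equations
$\sum_qA_jy_q=a_j$ for $j\in[n]$ fix the scales. Now $A_jy_q=Y_j(\xi_q)_j$. This vector
is zero if $j$ is outside component $q$. Otherwise it is the column of $Y_j$ that
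belongs to $q$. We thus know $Y_j$ with its columns labeled by components, and we
output $Q_j=Y_j^{-1}Q'_j$ and $z_j=Y_j^\top b_j$.
\end{proof}

The hypotheses of~\cite[Theorem~1]{ST23} imply those of Theorem~\ref{thm:exact}.
Companion-connectivity makes their components coincide with ours. Their co-kernel
assumption then forces $P_j$ and $Q_j$ to have rank $L$, and adding columns can only
shrink the co-kernel. Two components with different states give vectors $z^{(q)}$ with
different supports. Two components with the same states contain a state and its
companion, and the condition on ratios separates them. The components can be grouped
into $L$ chains as in~\cite{ST23}; the grouping has no effect on the law of the trails.

\begin{corollary}\label{cor:ae}
For all $K$-tame chains with $\dmin\ge K^C\lambda^{-2}\log n$, the hypotheses of
Theorem~\ref{thm:exact} hold for Lebesgue-almost all starting probabilities.
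\end{corollary}

\begin{proof}
Draw each $z_j$ uniformly from $\{\be_1,\dots,\be_L\}$. These posteriors are
$K$-random. By Theorem~\ref{thm:cok}, there is therefore a $z$ for which all $P_j$ have
rank $L$ and $\B$ has rank $2Ln-r$. These ranks are the largest possible. The minors
that witness them are nonzero polynomials on the product of simplices, so they are
nonzero almost everywhere.

By (T1), each component has at least $\dmin/K\ge2$ states. For almost all $z$, all
entries are positive and $z^\ell_iz^{\ell'}_j\ne z^\ell_jz^{\ell'}_i$ whenever $i\ne j$
and $\ell\ne\ell'$. Then the $z^{(q)}$ are nonzero and pairwise non-proportional.
\end{proof}

\subsection{Component Structure}

We return to Theorem~\ref{thm:main}. In case (b) the components may be impossible to
tell from sets that are only weakly attached. We therefore look for fields that vary
slowly along each chain and have full rank at every state.

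Let $N=2Ln$. Over matrices $A_j,B_j\in\R^{L\times N}$, solve
\begin{equation}\label{eq:sdp}
 \min\ \En'(A,B)^2\quad\text{subject to}\quad
 K^{-c_0}I\preceq A_jA_j^\top\preceq K^{c_0}I,\quad B_jB_j^\top\preceq K^{c_0}I
 \quad(j\in[n]).
\end{equation}
This is a semidefinite program in the Gram matrix of the $2Ln$ rows, similar to those
used for synchronization~\cite{Sin11}. It is bounded and the identity matrix is
strictly feasible. So we can find a feasible point within $\delta^2$ of the optimum in
polynomial time. For this point put $U_j=Y_j^{-1}A_j$ and $V_j=Y_j^\top B_j$. Let
\[
 \theta=\delta/\sqrt\lambda\ \text{ in case (a)},\qquad
 \theta=\sqrt{\delta+\eta}\ \text{ in case (b)}.
\]
In both cases $\delta\lesssim\theta$ and $\theta\le2K^{-C/4}\eps$. It remains to prove
$\err\lesssim\theta$.

\begin{lemma}\label{lem:sdp}
For all $j$ we have $|U_j|,|V_j|\lesssim1$ and $\sigma_L(U_j)\gtrsim1$. Moreover,
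$\En(U,V)\lesssim\delta$ and $\D(U)+\|V-z\circ U\|\lesssim\theta$.
\end{lemma}

\begin{proof}
The first claims follow from the constraints and Lemma~\ref{lem:frames}. Consider the
constant field $u_j=(I_L\ \,0)$ and $v=z\circ u$, for which $\En(u,v)=0$. By
Lemma~\ref{lem:frames}, the point $(Y_ju_j,Y_j^{-\top}v_j)_j$ is feasible if $c_0$ is
large enough. By~\eqref{eq:transfer} it has $\En'\lesssim\delta$. Hence
$\En'(A,B)\lesssim\delta$, and~\eqref{eq:transfer} gives $\En(U,V)\lesssim\delta$.

In case (a), \eqref{eq:gap} gives $\D(U)\lesssim\theta$. In case (b), \eqref{eq:harm} and
Lemma~\ref{lem:det}(ii) give $\D(U)^2\lesssim\delta+\eta$. The bound on $V-z\circ U$ is
Lemma~\ref{lem:det}(iv).
\end{proof}

The row $U^\ell_j\in\R^N$ serves as a tag for the pair $(j,\ell)$. Tags at one state are
far apart, and a tag changes little along a typical transition of its chain. We see
only the mixed tags $A_j=Y_jU_j$. To unmix them we compute the field $W$ of their
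products,
\[
 W^\ell_j=(U^\ell_j)^\top U^\ell_j\in\R^{N\times N}.
\]
We view each $N\times N$ matrix as a row of length $N^2$, so that
$W_j\in\R^{L\times N^2}$. The field $W$ also varies slowly. Furthermore, $z\cdot W$ is
close to the observable field
\[
 J_j=A_j^\top B_j=U_j^\top V_j .
\]
By~\eqref{eq:coer}, these two facts nearly determine $W$. We therefore solve, over
$\tilde A_j,\tilde B_j\in\R^{L\times N^2}$,
\begin{equation}\label{eq:ls}
 \min\ \En'(\tilde A,\tilde B)^2+\|b\cdot\tilde A-J\|^2 .
\end{equation}

\begin{lemma}\label{lem:ls}
For a minimizer of~\eqref{eq:ls}, the numbers $\theta_j=\delta+|\tilde A_j-Y_jW_j|$
satisfy $\frac1m\sum_jd_j\theta_j^2\lesssim\theta^2$.
\end{lemma}

\begin{proof}
Since $|W^\ell_i-W^\ell_j|\le(|U^\ell_i|+|U^\ell_j|)\,|U^\ell_i-U^\ell_j|$, we have
$\D(W)\lesssim\D(U)\lesssim\theta$. So $\En(W,z\circ W)\lesssim\theta$ by
Lemma~\ref{lem:det}(iii). Also
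\[
 (z\cdot W)_j-J_j=U_j^\top\big(\diag(z_j)U_j-V_j\big),
\]
so $\|z\cdot W-J\|\lesssim\theta$. Since $\|W\|\lesssim1$, \eqref{eq:transfer} shows that
the point $\big(Y_jW_j,\,Y_j^{-\top}\diag(z_j)W_j\big)_j$ has objective value
$\lesssim\theta^2$. The same then holds for the minimizer.

Write the difference of these two points as
$(\alpha_j,\beta_j)=(Y_ju_j,Y_j^{-\top}v_j)$. By the triangle inequality,
$\En'(\alpha,\beta)+\|b\cdot\alpha\|\lesssim\theta$. Now~\eqref{eq:coer}
and~\eqref{eq:transfer} give
\[
 \|u\|+\|v\|\lesssim\theta+\delta(\|u\|+\|v\|).
\]
As $\delta\ll1$, we conclude that $\|\alpha\|\lesssim\|u\|\lesssim\theta$.
\end{proof}

Call a state $j$ \emph{good} if $\theta_j\le K^{-c_1}$, where $c_1$ is an absolute
constant large enough for the next two subsections. By Markov's inequality, the
other states have volume $\lesssim\theta^2$. The algorithm does not need to know which
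states are good.

\subsection{Eigendecomposition}\label{sec:eig}

Fix a state $j$. For $g\in\R^L$, view $g^\top\tilde A_j$ as an $N\times N$ matrix. Let
$S_j(g)$ be the symmetric part of $(A_j^\dagger)^\top(g^\top\tilde A_j)A_j^\dagger$, and put
\[
 H_j(g)=S_j(g_j)^{-1}S_j(g)\in\R^{L\times L}.
\]
The algorithm draws $\lceil3\log_2n\rceil$ uniformly random unit vectors $g$. It keeps
the one for which the smallest distance between two eigenvalues of $H_j(g)$ is
largest. The columns of $\hat Y_j$ are the eigenvectors of this matrix, scaled to have
sum $a_j$. If a step is undefined or does not give a real invertible matrix, it sets
$\hat Y_j=I$.

\begin{lemma}\label{lem:eig}
With probability at least $1-n^{-2}$, every good state $j$ has
$\hat Y_j=Y_j+O_K(\theta_j)$ after a permutation of the columns of $\hat Y_j$.
\end{lemma}

\begin{proof}
Write $Y=Y_j$. As a matrix, $g^\top YW_j$ equals $U_j^\top\diag(Y^\top g)U_j$. Also
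$U_jA_j^\dagger=Y^{-1}$ and $|A_j^\dagger|\lesssim1$. Hence
\[
 S_j(g)=Y^{-\top}\diag(Y^\top g)\,Y^{-1}+O_K(\theta_j|g|).
\]
By Lemma~\ref{lem:frames}, $S_j(g_j)$ is positive definite with inverse of norm
$\lesssim1$. So $H_j(g)$ has real eigenvalues, and for a unit vector $g$,
\begin{equation}\label{eq:diag}
 Y^{-1}H_j(g)\,Y=\diag(\kappa)+O_K(\theta_j),\qquad
 \kappa_\ell=(Y^\top g)_\ell/(Y^\top g_j)_\ell .
\end{equation}
By Gershgorin's theorem, the eigenvalues can be matched to the $\kappa_\ell$ with errors
$\lesssim\theta_j$.

For $\ell\ne\ell'$, the difference $\kappa_\ell-\kappa_{\ell'}$ is the inner product of
$g$ with a fixed vector of length $\gtrsim1$. For a fixed unit vector $y$ we have
$\Pr[|g^\top y|\le\tau]=O(\tau\sqrt L)$. So with probability at least $1/2$, all these
differences are $\gtrsim1$ in absolute value. With probability at least $1-n^{-3}$ this
happens in some trial. Since $j$ is good, it then also holds, with a smaller
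constant, for the vector that is kept.

Take a unit eigenvector of the matrix in~\eqref{eq:diag} whose eigenvalue is matched to
$\kappa_\ell$. Row $\ell'\ne\ell$ of the eigenvalue equation shows that its coordinate
$\ell'$ is $O_K(\theta_j)$. So, in a suitable order,
$\hat Y_j=Y(I+O_K(\theta_j))\diag(\phi)$ for a vector of scales $\phi$. The equation
$\hat Y_j\one=a_j=Y(\one+O_K(\delta))$ has a unique solution, and it satisfies
$\phi=\one+O_K(\theta_j)$.
\end{proof}

\subsection{Merging}

Let $\hat z_j$ be the Euclidean projection of $\hat Y_j^\top b_j$ onto the probability
simplex. Let $\hat M^\ell_{j\cdot}$ be the Euclidean projection of row $\ell$ of
$\hat Y_j^{-1}Q'_j/d_j$ onto the probability vectors supported on the neighbors of $j$.
Put $\hat U_j=\hat Y_j^{-1}A_j$. The estimate $\hat\bM$ moves from $(i,\ell)$ with
probability $\hat M^\ell_{ij}$ to the copy $(j,\ell')$ that minimizes
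$|\hat U^\ell_i-\hat U^{\ell'}_j|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events used above fail with total probability $O(n^{-2})$. This is at most $1/n$,
because $n\ge\dmin$ is large. At each good state, name the copies according to the
permutation of Lemma~\ref{lem:eig}. Projection onto a convex set does not increase the
distance to its points. So Lemmas~\ref{lem:frames} and~\ref{lem:eig} give, for good $j$,
\[
 |\hat z_j-z_j|\lesssim\theta_j,\qquad
 |\hat M^\ell_{j\cdot}-M^\ell_{j\cdot}|\lesssim\theta_j/\sqrt{d_j},\qquad
 |\hat U_j-U_j|\lesssim\theta_j .
\]
Both rows are supported on the $d_j$ neighbors of $j$, so
$\TV(\hat M^\ell_{j\cdot},M^\ell_{j\cdot})\lesssim\theta_j$.

By Lemma~\ref{lem:sdp} there is a $\gamma\gtrsim1$ such that, for every $j$, the rows of
$U_j$ are at least $\gamma$ apart. We take $c_1$ so large that
$|\hat U_j-U_j|\le\gamma/10$ at good states. Suppose that $i$ and $j$ are good and
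$|U^\ell_i-U^\ell_j|\le\gamma/10$. Then $\hat U^\ell_i$ is within $3\gamma/10$ of
$\hat U^\ell_j$ and at least $7\gamma/10$ from the other rows of $\hat U_j$. So $(i,\ell)$
is joined to $(j,\ell)$.

A wrong join from $(i,\ell)$ to $j$ adds at most $d_iM^\ell_{ij}/m=c^\ell_{ij}/m$
to~\eqref{eq:err}. The states that are not good, together with the joins into them,
contribute $\lesssim$ their volume, which is $\lesssim\theta^2$. The joins with
$|U^\ell_i-U^\ell_j|>\gamma/10$ contribute at most $100\,\D(U)^2/\gamma^2\lesssim\theta^2$.
Altogether, by Lemma~\ref{lem:ls} and Cauchy--Schwarz,
\[
 \err\lesssim\frac1m\sum_jd_j\theta_j+\theta^2\lesssim\theta .
\]
Since $\theta\le2K^{-C/4}\eps$, we get $\err\le\eps$ for large $C$.
\end{proof}

For connected chains we can also name the copies consistently at all states.

\begin{corollary}\label{cor:conn}
In case (a) of Theorem~\ref{thm:main}, suppose that $r=L$ and
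$t\ge K^C(\lambda\eps)^{-2}\log n$. With probability at least $1-1/n$ we obtain in
polynomial time stochastic matrices $\hat M^1,\dots,\hat M^L$ such that, after one
permutation of $[L]$,
$\frac1m\sum_{j,\ell}d_j\TV(\hat M^\ell_{j\cdot},M^\ell_{j\cdot})\le\eps$.
\end{corollary}

\begin{proof}
Let $\theta'=\delta/\lambda$, so that $\theta\lesssim\theta'\le K^{-C/2}\eps$.
By~\eqref{eq:near} and Lemma~\ref{lem:sdp}, $\|U-h\|\lesssim\theta'$ for a constant field
$h\in\R^{L\times N}$. Consider the pseudometric
$\varrho(X,X')=\min\{1,\min_\Pi|\Pi X-X'|\}$, where $\Pi$ ranges over row permutations.
It can be computed by bipartite matching. With weights $d_j/m$, the average of
$\varrho(\hat U_j,h)$ is $\lesssim\theta'$.

Choose $j_0$ to minimize the average over $j$ of $\varrho(\hat U_j,\hat U_{j_0})$. Some
state has $\varrho(\hat U_j,h)\lesssim\theta'$, so this minimum is $\lesssim\theta'$. The
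triangle inequality then gives $\varrho(\hat U_{j_0},h)\lesssim\theta'$. Name the copies
of each $j$ by the best matching of the rows of $\hat U_j$ to those of $\hat U_{j_0}$.
The rows of $U_j$ are $\gamma$ apart. So, up to one global permutation, the names are
correct at every good state with $|U_j-h|\le\gamma/10$. The other states have volume
$\lesssim(\theta')^2$, and the total error is $\lesssim\theta'$.
\end{proof}

\subsection{Running Time}

As in~\cite{GKV16,ST23}, we count arithmetic operations and treat SVDs and
eigendecompositions as exact. The algorithm computes $n$ SVDs and solves one
semidefinite program of order $2Ln$. Problem~\eqref{eq:ls} splits into $(2Ln)^2$ least
squares problems with $2Ln$ unknowns each. There are $O(n\log n)$ eigendecompositions
of order $L$. The total time is polynomial in $n$, $K$ and $t$. In particular, it does
not contain the term $L^r$ of~\cite{ST23}, because the lifted chain needs no grouping of
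components into chains.

\section{Choosing the parameters}\label{sec:param}

\paragraph{Number of Chains $L$} Spaeh and Tsourakakis propose to choose $L$ at the drop
in the singular values of the $O_j$. Lemma~\ref{lem:noise} shows that under our
hypotheses there is such a drop at every state, from $\gtrsim1$ to $\lesssim\delta$. It is
visible with $K^{O(1)}m\log n$ trails, whatever the value of $\lambda$.

\paragraph{Number of Connected Components} The algorithm does not need $r$, but $r$ can
be found in the same way. If $\eta\ll\lambda$ and $\delta\ll\lambda$, then
\eqref{eq:gap}, \eqref{eq:transfer} and the min-max principle give
\[
 \sigma_{2Ln-r}(\B')\gtrsim\lambda,\qquad\sigma_{2Ln-r+1}(\B')\lesssim\delta .
\]
This is the kind of lower bound that~\cite[Section~4]{ST23} leaves open. The
walks~\eqref{eq:pref} show that it is false without the new columns.

\paragraph{Number of Samples} A standard argument of Assouad's type shows that the
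dependence on $m$ and $\eps$ in Theorem~\ref{thm:main}(a) is optimal up to the
logarithm, for sparse and for dense graphs.

\begin{proposition}
Let $d$ be an even divisor of $n$, and let $G$ be a disjoint union of complete graphs
with loops on $d$ states each. Let $\mu$ be uniform and $\eps\le1/40$. An algorithm
that achieves $\err\le\eps$ with probability greater than $6/7$ on all $3$-tame
instances with $L=1$ and $\lambda\ge1/2$ needs $\Omega(m/\eps^2)$ trails.
\end{proposition}

\begin{proof}
Let $\zeta=20\eps\le1/2$. Pair up the neighbors of each state. Give each pair the
transition probabilities $(1+\zeta)/d$ and $(1-\zeta)/d$, in an order set by an
independent uniform sign. There are $m/2$ signs. Each resulting chain is $3$-tame. It
is within $\zeta$ of the uniform walk in operator norm, so $\lambda\ge1/2$.

Flipping one sign changes one row, by at most $6\zeta^2/d$ in Kullback--Leibler
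divergence. A trail uses this row at most $5/(2n)$ times in expectation. So the two
laws of a trail have divergence at most $15\zeta^2/m$. With at most $m/(30\zeta^2)$
trails, Pinsker's inequality shows that any guess of a given sign is wrong with
probability at least $1/4$. Hence, with probability at least $1/7$, the estimate orders
at least $m/16$ pairs wrongly. Each such pair adds at least $\zeta/m$
to~\eqref{eq:err}, so $\err\ge\zeta/16>\eps$.
\end{proof}

\section{Conclusion}\label{sec:concl}

One extra equation per state ties the shuffle matrix to the Laplacians of the hidden
chains. For tame chains of large degree with perturbed starting probabilities, this
removes the co-kernel assumption and the need for companions. It also shows that
near-linearly many 3-trails suffice.

Two limits of the analysis remain. First, we have not optimized the exponent $C$, and
we need degrees polynomial in $L$, whereas the algorithm of~\cite{GKV16} can succeed
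on exact data already for $n\ge2L$. Second, when the gap is smaller than about
$\sqrt{\log n/\dmin}$, our error bound stops at $K^{O(1)}(\log n/\dmin)^{1/4}$, however
many trails are given. We do not know whether exact recovery is always possible in
that range.

\end{document}
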